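# Controlling the False Discovery Rate of Causal Edges and Their Directions under Non-Zero Type II Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PC-p algorithm of Strobl, Spirtes and Visweswaran targets the false discovery rate (FDR) among the edges of a completed partially directed acyclic graph (CPDAG). Its guarantee presumes faithfulness and conditional independence (CI) tests that never make a Type II error. We introduce PC with loads (PC-λ), which controls the FDR of adjacencies and directions in finite samples without either assumption. It needs valid CI tests, a bound on the in-degree, and a bound β on the probability of missing an edge that lies in a triangle. Its dependence on β is optimal up to a constant on a family of graphs of unbounded size. With no bound on β, a pruning procedure returns a single CPDAG with controlled FDR in the model inclusion order. For linear Gaussian models with random and arbitrarily weak edge weights, PC-λ needs no assumption on power. In that setting, the smallest FDR level compatible with consistent orientation from $n$ samples is $n^{-1/2}$, up to logarithmic factors.

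## 1. Introduction

Scientists turn to causal discovery because they want to know which variable acts on which. The PC algorithm (Spirtes et al., 2000) addresses this question by combining many CI tests into a partially directed graph. An investigator who plans experiments from that graph needs to know what fraction of its edges are absent or point the wrong way.

Strobl, Spirtes and Visweswaran (2016) proposed PC-p for this purpose. PC-p attaches a p-value to each edge and applies the procedure of Benjamini and Yekutieli (2001), or BY. Their main theorem asserts estimation and control of the FDR under faithfulness and a Type II error rate of zero.

The second assumption is hard to remove, because directions are inferred from missing edges. Suppose that $A$, $B$ and $C$ form a triangle and that a test misses the edge between $A$ and $B$. PC may then report $A\to C\leftarrow B$, and its orientation rules may spread this mistake over much of the graph. Some assumption on such errors is unavoidable (Robins et al., 2003).

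One line of work avoids the difficulty by considering only adjacencies (Tsamardinos and Brown, 2008; Li and Wang, 2009). Most recently, Bortolato and Roma (2026) controlled the FDR of the skeleton under the Markov property alone, by testing all conditioning sets up to the maximum in-degree.

A second line of work does treat orientations. Spirtes and Zhang (2014) proved uniform consistency under $k$-triangle-faithfulness, and Kang et al. (2026) constructed confidence regions for Gaussian CPDAGs. Both guarantees are asymptotic. The closest finite-sample result is due to Jahn et al. (2026). They assume a linear Gaussian model of degree at most $\Delta$, a weak form of faithfulness, and an undirected graph learner that misses some edge with probability at most $\delta$. At level $\alpha$ they obtain the bound $(\Delta+1)\alpha+\delta$ for an FDR defined through model inclusion (Taeb et al., 2024). Their output represents many DAGs, however, and the bound concerns the best of these. Model inclusion also does not certify directions. For example, $A\to C\leftarrow B$ incurs no error when the truth is a triangle with both of these arrows reversed.

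In this paper we charge each test with its *load*, the number of reported edges that rely on it. This yields four results.

1. PC-λ controls the FDR of adjacencies and directions when each triangle edge is missed with probability at most $\beta$ (Theorem 11a). The tests may depend on one another arbitrarily, and $\beta$ need not shrink as the graph grows (Theorem 9). The assumptions of Strobl et al. give $\beta=0$.
2. Without any assumption on faithfulness or power, we control the FDR used by Jahn et al. for one explicit CPDAG and for arbitrary valid CI tests (Theorem 11b).
3. In linear Gaussian models with random weights, we control the FDR of directions however weak the edges are (Theorem 13).
4. Two lower bounds show that the costs in the first and third results are necessary, up to a constant factor and logarithmic factors respectively (Theorems 14 and 15).

Section 3 gives two general bounds, which Section 4 applies to edges. Section 5 presents the algorithm and the main theorem. Section 6 treats Gaussian models, and Section 7 contains the lower bounds.

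## 2. Preliminaries

### 2.1 Causal Graphs

Let $\mathbb G$ be a fixed, unknown DAG on $v\ge3$ variables, and put $m=\binom v2$. A path $A-C-B$ is a *collider* if $A\to C\leftarrow B$. It is *unshielded* if $A$ and $B$ are non-adjacent, and otherwise its vertices form a *triangle*. Two DAGs are Markov equivalent exactly when they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990). The directed edges of the CPDAG are those shared by all DAGs equivalent to $\mathbb G$.

Fix a topological order of $\mathbb G$. If $A$ precedes $B$, put $S^*_{AB}=S^*_{BA}=\mathrm{Pa}(B)\setminus\{A\}$.

**Proposition 1.** *(i) If $A$ and $B$ are non-adjacent, then $S^*_{AB}$ d-separates them. (ii) A path $A-C-B$, shielded or not, is a collider if and only if $C\notin S^*_{AB}$.*

*Proof.* Let $A$ precede $B$. Part (i) holds because $A$ is neither a descendant nor a parent of $B$. For (ii), if $C\in\mathrm{Pa}(B)$, then the path is not a collider. Otherwise $B\to C$, so $A$ precedes $C$ and $A\to C$. ∎

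Write $\mathbb D\preceq\mathbb D'$ if every d-separation of $\mathbb D'$ holds in $\mathbb D$. This is the case when $\mathbb D$ is a subgraph of $\mathbb D'$. We use the following criterion of Kočka et al. (2001), in the form stated by Jahn et al. (2026):

$$\mathbb D\preceq\mathbb G\iff S^*_{AB}\text{ d-separates }A,B\text{ in }\mathbb D\text{ for all }A,B\text{ non-adjacent in }\mathbb G.\tag{1}$$

### 2.2 Hypothesis Testing

Let $p_{AB|S}$ be the p-value that a CI test returns for $A$ and $B$ given $S$. We regard it as defined whether or not the test is run, and we write $p^*_{AB}=p_{AB|S^*_{AB}}$. Each pair is tested over a family $\mathcal S_{AB}$ of conditioning sets, which may depend on the data.

**Assumption A.** *For every pair $A,B$ that is non-adjacent in $\mathbb G$, (i) $\Pr(p^*_{AB}\le x)\le x$ for all $x\in[0,1]$, and (ii) $S^*_{AB}\in\mathcal S_{AB}$.*

Part (i) holds for any valid CI test when the distribution is Markov to $\mathbb G$. Part (ii) holds for the *exhaustive family* of all sets of size at most $d$, where $d\ge1$ bounds the in-degree. This family is our default and requires $O(v^{d+2})$ tests.

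Part (ii) also holds, with no knowledge of $d$, in the setting of Strobl et al. There PC never deletes a true edge, so the subsets of its estimated neighborhoods suffice.

### 2.3 False Discovery Rate

A *claim* is an adjacency $A-B$ or an arrow $A\to B$. It is true if $\mathbb G$ contains that adjacency or arrow. For $R$ claims on distinct pairs, the false discovery proportion FDP is the number of false claims divided by $\max\{R,1\}$. The FDR is its expectation. We write $\mathrm{FDP}^+$ for the larger proportion in which an arrow counts as true only if it is directed in the CPDAG of $\mathbb G$.

For a DAG $\mathbb D$ with $|\mathbb D|$ edges, the order-based proportion of Taeb et al. (2024) and Jahn et al. (2026) is

$$\mathrm{FDP}_{\preceq}(\mathbb D)=\frac{|\mathbb D|-\max\{|\mathbb D'|:\mathbb D'\preceq\mathbb D,\ \mathbb D'\preceq\mathbb G\}}{\max\{|\mathbb D|,1\}}.$$

It depends on $\mathbb D$ only through its CPDAG.

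## 3. Upper Bounds on the False Discovery Proportion

We give one bound for each type of error. Both dominate a loss by a random variable of mean at most one, as in the e-value methods of Wang and Ramdas (2022) and Xu et al. (2025).

### 3.1 Type I Bound

Fix a non-increasing function $f:[0,1]\to[0,\infty)$ with $\int_0^1f\le1$. Such a function is called a calibrator (Vovk and Wang, 2021).

**Lemma 2.** *Let $p_1,\dots,p_k$ be valid null p-values with $k\le m$, and put $E_1=m^{-1}\sum_if(p_i)$. Then $\mathbb E E_1\le1$. Moreover, for every non-empty index set $I$, all $\lambda_i>0$ and all $\pi_i$ with $f(\pi_i)>0$,*

$$\sum_{i\in I}\lambda_i\mathbf 1\{p_i\le\pi_i\}\le mE_1\max_{i\in I}\frac{\lambda_i}{f(\pi_i)}.$$

*Proof.* Monotonicity gives both $\mathbb Ef(p_i)\le\int_0^1 f$ and $\mathbf 1\{p_i\le\pi_i\}\le f(p_i)/f(\pi_i)$. Sum over $i$. ∎

For a level $q_1\in(0,1)$, our algorithms use

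$$\ell=1+\ln m,\qquad s=\frac{q_1}{m\ell},\qquad f(x)=\frac{\mathbf 1\{x\le ms\}}{\ell\max\{x,s\}}.\tag{2}$$

This $f$ has integral one and equals $m/q_1$ on $[0,s]$.

### 3.2 Type II Bound

The number of triangles in $\mathbb G$ is unknown. The next bound lets us replace it by the number that we observe.

**Lemma 3.** *Let $\mathcal K$ be a random subset of a fixed set of $N$ objects, containing each object with probability at most $b$. Let $\widehat T\ge N-|\mathcal K|$. Put $E_2=|\mathcal K|/(bN)$, or $E_2=0$ if $bN=0$. Then $\mathbb EE_2\le1$ and, almost surely, for all $x\ge0$,*

$$\min\{1,x|\mathcal K|\}\le b\,(1+x\widehat T)\,E_2.$$

*Proof.* We have $\mathbb E|\mathcal K|\le bN$. This proves the first claim and settles the case $bN=0$. Otherwise, divide the following by $N$:

$$N\min\{1,x|\mathcal K|\}\le(|\mathcal K|+\widehat T)\min\{1,x|\mathcal K|\}\le|\mathcal K|+x\widehat T|\mathcal K|.\qquad∎$$

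## 4. Edge-Specific Hypothesis Tests

Every claim will be derived from *premises* of two kinds, adjacencies and marks.

### 4.1 Skeleton Discovery

As in earlier work, the premise $A-B$ receives the p-value

$$p_{A-B}=\max_{S\in\mathcal S_{AB}}p_{AB|S}.$$

An empty maximum of p-values is taken to be one. The *base* of this premise is the pair $\{A,B\}$.

### 4.2 Detecting V-Structures

The *mark* $\mathrm{col}(A,C,B)$ asserts that the path $A-C-B$ is a collider, and the mark $\mathrm{non}(A,C,B)$ asserts that it is not. Neither asserts that $A$ and $B$ are non-adjacent. Both have base $\{A,B\}$ and middle vertex $C$, and we say that they lie *on* $\{A,B,C\}$. Their p-values are, respectively,

$$\max_{S\in\mathcal S_{AB}:\,C\in S}p_{AB|S}\qquad\text{and}\qquad\max_{S\in\mathcal S_{AB}:\,C\notin S}p_{AB|S}.$$

The first is the collider p-value of Strobl et al. The practice of demanding evidence for non-colliders too comes from conservative PC (Ramsey et al., 2006).

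**Proposition 4.** *Under Assumption A, consider a false adjacency premise, or a false mark on an unshielded path of $\mathbb G$. If its base is $\{A,B\}$, then $A$ and $B$ are non-adjacent and its p-value is at least $p^*_{AB}$.*

*Proof.* Non-adjacency is immediate, so $S^*_{AB}\in\mathcal S_{AB}$. For a false mark, Proposition 1(ii) places $S^*_{AB}$ in the range of the relevant maximum. ∎

False marks on triangles remain. Zhang and Spirtes (2008) identified triangles as the source of undetectable unfaithfulness. We limit their effect by restricting which marks may be used.

A *screen* computes from the data a set of *admissible* marks and a number $\widehat T$. It has *rate* $b$ if there is a random set $\mathcal K$ of triangles of $\mathbb G$, which need not be observable, such that:

- (S1) each triangle of $\mathbb G$ belongs to $\mathcal K$ with probability at most $b$;
- (S2) at most $\widehat T$ triangles of $\mathbb G$ lie outside $\mathcal K$;
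- (S3) every admissible mark on a triangle of $\mathbb G$ outside $\mathcal K$ is true.

The *basic screen* at level $\alpha\in(0,1)$ forms the graph $\widehat H$ of pairs with $p_{A-B}\le\alpha$. It admits the marks whose base is not in $\widehat H$, and it lets $\widehat T$ be the number of triangles in $\widehat H$.

**Assumption B.** *Every edge $A-B$ that lies in a triangle of $\mathbb G$ satisfies $\Pr(p_{A-B}>\alpha)\le\beta$.*

**Proposition 5.** *Under Assumption B, the basic screen has rate $3\beta$, and no admissible mark lies on a triangle of $\mathbb G$ outside $\mathcal K$.*

*Proof.* Let $\mathcal K$ consist of the triangles of $\mathbb G$ that are not contained in $\widehat H$. A union bound over three edges gives (S1). Every other triangle is counted by $\widehat T$ and has all three of its possible bases in $\widehat H$. ∎

### 4.3 Orientation Rules

We restate the rules of PC so that they never appeal to a missing edge:

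- (R0) $A-C$, $B-C$ and $\mathrm{col}(A,C,B)$ give $A\to C$.
- (R1) $A\to C$, $C-B$ and $\mathrm{non}(A,C,B)$ give $C\to B$.
- (R2) $A\to C$, $C\to B$ and $A-B$ give $A\to B$.
- (R3) $C\to B$, $D\to B$, $A-B$, $A-C$, $A-D$ and $\mathrm{non}(C,A,D)$ give $A\to B$.

A *derivation* of an arrow is a finite sequence of these steps, starting from adjacencies and admissible marks. An adjacency is its own derivation. The derivation of an arrow always contains the corresponding adjacency. Hence a derivation that uses a mark also contains the two adjacencies of its path.

**Proposition 6.** *If all premises of a derivation are true in $\mathbb G$, then so is its conclusion. If moreover none of its marks lies on a triangle, then a derived arrow is directed in the CPDAG.*

*Proof.* Rules R0 and R1 follow from the definition of a collider, and R2 follows from acyclicity. In R3 the mark gives $A\to C$ or $A\to D$, so acyclicity again gives $A\to B$. In the second case, the premises hold in every DAG equivalent to $\mathbb G$, and so does the conclusion. ∎

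### 4.4 Summary and Analysis of the Bounds

A *report* consists of $R$ claims on distinct pairs, each with one derivation. We attach three quantities to it:

- $\lambda_{AB}$ is the number of claims whose derivation uses a premise with base $\{A,B\}$;
- $\pi_{AB}$ is the largest p-value among these premises;
- $\mu$ is the largest number of claims whose derivations use a mark on one and the same set of three vertices.

Our estimates of the two sources of error are

$$\widehat F_1=\frac mR\max_{\lambda_{AB}>0}\frac{\lambda_{AB}}{f(\pi_{AB})},\qquad\widehat F_2=b\Big(1+\frac{\mu\widehat T}{R}\Big).\tag{3}$$

We set $\widehat F_2=0$ for a report without arrows, and $\widehat F_1=0$ for the empty report.

**Theorem 7.** *Suppose that Assumption A holds and that the screen has rate $b$. There are non-negative random variables $E_1,E_2$ of mean at most one such that, almost surely, every report with $\widehat F_1<\infty$ satisfies*

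$$\mathrm{FDP}\le\widehat F_1E_1+\widehat F_2E_2.$$

*For the basic screen under Assumption B, with $b=3\beta$, the same holds for $\mathrm{FDP}^+$.*

*Proof.* Take $E_1$ from Lemma 2, applied to the p-values $p^*_{AB}$ of the non-adjacent pairs. Take $E_2$ from Lemma 3, applied to the triangles of $\mathbb G$. Neither depends on the report.

Fix a non-empty report. Call a non-adjacent pair *faulty* if $\lambda_{AB}>0$ and $p^*_{AB}\le\pi_{AB}$. Consider a claim that uses no premise with a faulty base and no mark on a member of $\mathcal K$. Its adjacency premises are true by Proposition 4, so its marks concern paths of $\mathbb G$. The marks on unshielded paths are true by Proposition 4, and those on triangles are true by (S3). Proposition 6 shows that the claim is true. For the basic screen, the claim uses no mark on any triangle, so it is also true in the sense of $\mathrm{FDP}^+$.

The proportion of remaining claims is at most

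$$\frac1R\sum_{\{A,B\}\text{ faulty}}\lambda_{AB}+\min\Big\{1,\frac{\mu|\mathcal K|}{R}\Big\}.$$

Apply Lemma 2 to the first term and Lemma 3, with $x=\mu/R$, to the second. ∎

Only one null hypothesis per pair enters $E_1$, although exponentially many derivations may exist. This use of the parent sets follows Jahn et al. (2026).

## 5. The PC Algorithm with Loads

### 5.1 Description

PC-λ takes a screen of rate $b$ and levels $q_1\in(0,1)$ and $q_2\ge0$. It uses $s$ and $f$ from (2).

1. Let $R$ be the largest $r\in\{0,\dots,m\}$ such that at least $r$ pairs have $p_{A-B}\le rs$. Let $\widehat E$ be the set of the $R$ pairs with $p_{A-B}\le Rs$.
2. Call an adjacency *available* if its p-value is at most $s$. Call a mark *available* if it is admissible, its p-value is at most $s$, and its base is not in $\widehat E$.
3. In each round $h=1,\dots,2m$, derive every new arrow that follows in one step from available premises and arrows of earlier rounds. Store the premises of one such derivation for each new arrow.
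4. For $h=0,\dots,2m$, form a report $\mathcal R_h$ on the pairs in $\widehat E$. It claims $A\to B$ if this arrow was derived by round $h$ and $B\to A$ was not derived in the same round as $A\to B$ or earlier. It leaves the other pairs undirected.
5. Return $\mathcal R_h$ for the largest $h$ with $\widehat F_2(\mathcal R_h)\le q_2$.

Step 1 is BY with $\ell$ in place of the harmonic sum. Step 5 is well defined because $\mathcal R_0$ has no arrows. Once the p-values of the premises and the screen are known, all steps take time polynomial in $v$.

### 5.2 Analysis of PC-λ

Here we use the exhaustive family and the basic screen with $b=3\beta$. *Oracle p-values* equal one for the d-separations of $\mathbb G$ and zero otherwise.

**Theorem 8.** *With oracle p-values, $\mathcal R_{2m}$ is the CPDAG of $\mathbb G$. PC-λ therefore returns the CPDAG whenever $\widehat F_2(\mathcal R_{2m})\le q_2$, and in particular when $\beta=0$.*

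*Proof.* The graphs $\widehat E$ and $\widehat H$ both equal the skeleton. An unshielded collider is d-connecting given every set that contains its middle vertex. An unshielded non-collider is d-connecting given every set that omits it. Together with Proposition 4, this shows that the available marks on paths of $\mathbb G$ are exactly the true marks on unshielded paths.

By Proposition 6, every derived arrow belongs to the CPDAG. Conversely, each orientation step of oracle PC is an instance of R0–R3, and those steps produce the whole CPDAG (Meek, 1995). There are only $2m$ possible arrows, so $2m$ rounds suffice. ∎

The next theorem shows that PC-λ remains powerful when the expected number of Type II errors grows in proportion to $v$.

**Theorem 9.** *Suppose that Assumption A holds, $\alpha=s$, and $\mathbb G$ has degree at most $\Delta\ge2$. Suppose that each true adjacency, and each true mark on an unshielded path, has p-value above $s$ with probability at most $\beta$. Let $\beta(3+2\Delta^{h+1})\le q_2$. Then every arrow that the oracle run derives within $h$ rounds is reported with probability at least*

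$$1-8\Delta^{h+1}(\beta+q_1/\ell).$$

*Proof.* With probability at least $1-ms=1-q_1/\ell$, every non-adjacent pair has $p^*_{AB}>s$. We work on this event. The graph $\widehat H$ then lies in both the true skeleton and $\widehat E$, so $\widehat T\le\Delta R/3$.

In each rule, the conclusion contains the middle vertex of any mark used and shares a vertex with each arrow used. By induction, an arrow derived by round $h$ has an endpoint within distance $h-1$ of the middle vertex of each mark in its derivation. A ball of this radius has at most $2\Delta^{h-1}$ vertices. All used marks on a given set of three vertices have the same middle vertex, since only their base lies outside $\widehat E$. Thus $\mathcal R_h$ has $\mu\le2\Delta^h$ and $\widehat F_2\le\beta(3+2\Delta^{h+1})\le q_2$. The reports are nested, so the output contains all arrows of $\mathcal R_h$.

Fix an oracle derivation of $A\to B$ within $h$ rounds. It has fewer than $2^h$ steps and hence at most $2^{h+2}\le2\Delta^{h+1}$ premises. A non-adjacent pair enters $\widehat E$ with probability at most $ms$. Each of these premises is therefore unavailable with probability at most $\beta+q_1/\ell$.

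Finally, by Propositions 4–6, a derivation of $B\to A$ within $h$ rounds requires a triangle in $\mathcal K$ with a vertex within distance $h-1$ of $A$ or $B$. There are at most $4\Delta^{h-1}\binom\Delta2\le2\Delta^{h+1}$ candidates, each in $\mathcal K$ with probability at most $3\beta$. Adding the three failure probabilities proves the claim. ∎

### 5.3 Pruning without a Bound on the Type II Error Rate

When no value of $\beta$ is credible, we can still control the order-based error. For a DAG $\mathbb D$, put

$$\widehat F_0(\mathbb D)=\frac m{|\mathbb D|}\max\frac{\min\{\deg_{\mathbb D}A,\deg_{\mathbb D}B\}}{f(p_{AB|S})}.$$

The maximum runs over all $A,B$ and $S\in\mathcal S_{AB}$ such that $S$ d-connects $A$ and $B$ in $\mathbb D$. We set $\widehat F_0=0$ if there are none.

The *pruning procedure* starts from a DAG $\mathbb D_0$ learned by any method from the same data, and it uses $f$ from (2). While $\widehat F_0>q_1$, it takes a triple $(A,B,S)$ that attains the maximum and deletes all edges at whichever of $A$ and $B$ has smaller degree. It returns the CPDAG of the final graph.

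**Proposition 10.** *Under Assumption A, every DAG $\mathbb D$ with $\widehat F_0(\mathbb D)<\infty$ satisfies $\mathrm{FDP}_\preceq(\mathbb D)\le\widehat F_0(\mathbb D)E_1$. The pruning procedure makes at most $k$ iterations, where $k$ is the number of pairs that are d-connected in $\mathbb D_0$ by some $S\in\mathcal S_{AB}$ with $p_{AB|S}>s$.*

*Proof.* Consider the pairs that are non-adjacent in $\mathbb G$ but d-connected by $S^*_{AB}$ in $\mathbb D$. For each, delete all edges at the endpoint of smaller degree in $\mathbb D$. The resulting subgraph $\mathbb D'$ satisfies $\mathbb D'\preceq\mathbb D$, and $\mathbb D'\preceq\mathbb G$ by (1). Each pair accounts for at most $|\mathbb D|\widehat F_0f(p^*_{AB})/m$ deletions. Summing proves the first claim.

A triple with $p_{AB|S}\le s$ contributes at most $q_1$ to $\widehat F_0$, because degrees are at most $|\mathbb D|$. Each iteration therefore selects one of the $k$ pairs, and it separates that pair permanently. ∎

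In particular, nothing is pruned if $\mathbb D_0$ is equivalent to $\mathbb G$ and all tested d-connections are detected at level $s$.

### 5.4 Controlling the False Discovery Rate

We can now state the main theorem.

**Theorem 11.** *Suppose that Assumption A holds. At every sample size, and under any dependence among the tests:*

*(a) If Assumption B holds, then PC-λ with the basic screen satisfies $\mathbb E\,\mathrm{FDP}^+\le q_1+q_2$. With any screen of rate $b$, PC-λ satisfies $\mathbb E\,\mathrm{FDP}\le q_1+q_2$.*

*(b) With no further assumption, the pruning procedure satisfies $\mathbb E\,\mathrm{FDP}_\preceq\le q_1$.*

*(c) For a screen of rate $b$, the estimate $\widehat{\mathrm{FDR}}=2\max\{\widehat F_1,\widehat F_2\}$ satisfies*

$$\mathbb E\Big[\max_{\text{non-empty reports}}\mathrm{FDP}\big/\widehat{\mathrm{FDR}}\Big]\le1.$$

*If Assumption A(ii) holds only on an event of probability at least $1-\delta$, then (a) and (b) hold with $\delta$ added to the bounds.*

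*Proof.* We first check that every $\mathcal R_h$ has $\widehat F_1\le q_1$. A pair in $\widehat E$ with $p_{A-B}>s$ is the base of no available premise. It therefore has $\lambda_{AB}=1$ and $f(\pi_{AB})\ge f(Rs)=m/(q_1R)$. Every other pair with positive load has $\pi_{AB}\le s$, so $f(\pi_{AB})=m/q_1$, while $\lambda_{AB}\le R$. In both cases the term in (3) is at most $q_1$.

Step 5 ensures $\widehat F_2\le q_2$, so taking expectations in Theorem 7 proves (a). Proposition 10 proves (b) in the same way. The maximum in (c) is at most $(E_1+E_2)/2$. For the last statement, the means of $E_1$ and $E_2$ do not involve A(ii), and each proportion is at most one when A(ii) fails. ∎

Faithfulness with a zero Type II error rate gives $\beta=0$, so (a) covers the setting of Strobl et al. with $q_2=0$. Assumption B also holds with $\beta=0$ for every triangle-free graph, regardless of faithfulness or power. Part (c) replaces their conservative point estimation by a different guarantee, a ratio bound that holds for all reports at once.

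Under the assumptions of Jahn et al., their list of tests satisfies A(ii) with probability at least $1-\delta$. Part (b) then gives the bound $q_1+\delta$ for one explicit CPDAG. The price is that pruning may discard adjacencies which their set of graphs retains.

Our count $m$ includes all pairs, whereas PC-p counts only the hypotheses that survive its search. This change is necessary even when $\beta=0$; Bortolato and Roma (2026) observe the same selection effect for e-values. Take an empty graph, let $p_{AB|S}=U_{AB}$ for independent uniform variables $U_{AB}$, and let $\alpha=1/m\le q$. With probability $(1-1/m)^{m-1}\ge1/e$, exactly one edge survives, and BY at level $q$ with a count of one retains it.

## 6. Linear Gaussian Models with Weak Edges

Assumption B is uninformative if a triangle contains a very weak edge. We now build a screen that tolerates such edges. It compares the strengths of two dependencies between the same pair, an idea that underlies $k$-triangle-faithfulness (Spirtes and Zhang, 2014). We prove the comparison that we need from the randomness of the weights.

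Let $\mathbb G$ have in-degree at most $d$ and degree at most $\Delta\ge1$. We observe $n\ge d+2$ independent samples from

$$X_B=\sum_{A\in\mathrm{Pa}(B)}w_{AB}X_A+\xi_B,$$

where the $\xi_B\sim N(0,\sigma_B^2)$ are independent and $\sigma_B>0$. The parameters are drawn once, before the sample, and probabilities refer to both draws. We use exact t-tests for partial correlation over the exhaustive family, so Assumption A holds.

**Assumption C.** *For a known $L\ge1$, each edge weight has conditional density at most $L/|x|$ at $x$, given all other weights and all variances.*

This assumption does not restrict scale. It holds with $L=1$ if the weights are independent centered normals, independent of the variances, with arbitrary positive standard deviations that may shrink with $n$.

### 6.1 A Bound on Near-Cancellation

Let $\Sigma$ be the covariance matrix and $\Sigma_{AB|S}$ a partial covariance. For a pair $A,B$ and a set $W$ containing neither, let $K^W$ be the inverse of the submatrix of $\Sigma$ on $W\cup\{A,B\}$.

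Uhler et al. (2013) and Lin et al. (2014) studied the volume of nearly unfaithful parameters. We need a relative bound that is uniform in the size of the graph and in the scales of the parameters.

**Lemma 12.** *Suppose that Assumption C holds and $A\to B$ is an edge. Fix $W$, and let $t>0$ satisfy $\gamma:=12\Delta L^2t\le1$. Then*

$$\Pr\Big(\Sigma_{AA}\Sigma_{BB}|K^W_{AB}|\le t\,|\Sigma_{AB|S^*_{AB}}|\Big)\le\gamma\ln(e/\gamma).$$

*Proof.* Let $e_U$ be the coordinate vector of the vertex $U$. Put

$$a_U=e_U-\sum_{C:\,U\to C}w_{UC}e_C,\qquad\langle x,y\rangle=\sum_U x_Uy_U/\sigma_U^2.$$

The structural equations say that $\xi=\sum_UX_Ua_U$, so $\Sigma^{-1}$ is the Gram matrix of the vectors $a_U$. Let $P$ be the orthogonal projection, for this inner product, onto the complement of the span of $\{a_U:U\notin W\cup\{A,B\}\}$. Put $M(x,y)=\langle Px,Py\rangle$ and $M_0=M(e_B,e_B)$. The form $M$ does not involve the weights of edges that leave $A$ or $B$.

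Write $w=w_{AB}$. The Schur complement formula gives

$$K^W_{AB}=M(a_A,a_B)=c-wg,\qquad g=M_0-\sum_{C:\,B\to C}w_{BC}M(e_B,e_C),$$

where $c$, $g$ and $M_0$ do not involve $w$.

We first simplify the event. Write $X_B=z^\top\xi$. Then $z_B=1$, and $z^\top a_U=0$ for $U\ne B$. Hence $z^\top Pe_B=1$, and the Cauchy–Schwarz inequality gives $\Sigma_{BB}M_0\ge1$. The equation for $X_B$ also gives $|\Sigma_{AB|S^*_{AB}}|=|w|\Sigma_{AA|S^*_{AB}}\le|w|\Sigma_{AA}$. The event in the lemma therefore implies

$$|c-wg|\le t|w|M_0.\tag{4}$$

Put $Z=|g|/M_0$ and $u=t/Z$, and condition on all parameters except $w$. Suppose that $u\le1/2$. If $c=0$, then (4) has probability zero. Otherwise (4) forces $w$ to have the sign of $c/g$ and to satisfy $|c/g|/(1+u)\le|w|\le|c/g|/(1-u)$. This has probability at most $L\ln\frac{1+u}{1-u}\le3Lu$. If $u>1/2$, then $3Lu>1$. Thus

$$\Pr\big(\text{(4) holds}\big)\le\mathbb E\min\{1,3Lt/Z\}.\tag{5}$$

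It remains to control $Z$. We have $Z=|1-\sum_Cy_C|$, where $y_C=w_{BC}M(e_B,e_C)/M_0$ and $C$ ranges over the children of $B$. Let $x\le1/2$. The event $Z\le x$ implies $\sum_C|y_C|\ge1/2$, so

$$\Pr(Z\le x)\le2\sum_C\mathbb E\big[|y_C|\mathbf 1\{Z\le x\}\big].$$

Given all parameters except $w_{BC}$, the variable $y_C$ is either zero or has density at most $L/|y|$. The event $Z\le x$ confines it to an interval of length $2x$. Each expectation is therefore at most $2Lx$, and $\Pr(Z\le x)\le4\Delta Lx$. This inequality is trivial for $x>1/2$.

The right side of (5) is consequently at most $\int_0^1\min\{1,\gamma/y\}\,dy=\gamma\ln(e/\gamma)$. ∎

### 6.2 The Gaussian Screen

Choose any $b\in(0,1)$. Let $\gamma\in(0,1)$ solve $3\cdot2^\Delta\gamma\ln(e/\gamma)=b/2$, and put

$$t=\frac{\gamma}{12\Delta L^2},\qquad\eta=\frac{\sqrt{d+2}+\sqrt{2\ln(4v^{d+2}/b)}}{\sqrt n},\qquad\widehat T=v\binom d2.$$

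If $\eta\ge1$, the screen admits no marks. Otherwise put $\varepsilon=(1-\eta)^{-2}-1$. With hats denoting quantities computed from the sample second moment matrix, define

$$\underline c_{AB|S}=|\widehat\Sigma_{AB|S}|-\varepsilon\big(\widehat\Sigma_{AA|S}\widehat\Sigma_{BB|S}\big)^{1/2},$$

$$\overline c_{AB|W}=(1+\varepsilon)^2\,\widehat\Sigma_{AA}\widehat\Sigma_{BB}\Big(|\widehat K^W_{AB}|+\varepsilon\big(\widehat K^W_{AA}\widehat K^W_{BB}\big)^{1/2}\Big).$$

All sets $S$ and $W$ here have size at most $d$ and omit $A$ and $B$. Let $\widehat H'$ join the pairs with $\underline c_{AB|S}>0$ for all $S$.

The screen admits $\mathrm{col}(A,C,B)$ if some $W$, contained in the $\widehat H'$-neighborhood of $A$ or in that of $B$, satisfies

$$\overline c_{AB|W}\le t\,\underline c_{AB|S}\quad\text{for all }S\text{ containing }C.$$

It admits $\mathrm{non}(A,C,B)$ under the same condition with $S$ ranging over the sets that omit $C$.

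**Theorem 13.** *(a) Under Assumption C, the Gaussian screen has rate $b$. Hence PC-λ with this screen has FDR at most $q_1+q_2$.*

*(b) Fix $\mathbb G$, and let $q_n\to0$ with $q_n\ge(\ln n)^2/\sqrt n$ for large $n$. Run PC-λ with $q_1=q_2=q_n/2$ and $b=q_2/(1+\widehat T)$. At every fixed parameter value faithful to $\mathbb G$, it returns the CPDAG with probability tending to one.*

*Proof.* With probability at least $1-2e^{-x^2/2}$, all singular values of an $n\times k$ standard Gaussian matrix with $k\le n$ lie within $\sqrt k+x$ of $\sqrt n$ (Davidson and Szarek, 2001). Suppose $\eta<1$, since otherwise (a) is immediate. A union bound gives an event $\mathcal E$ of probability at least $1-b/2$ on which

$$(1-\eta)^2\Sigma_{QQ}\le\widehat\Sigma_{QQ}\le(1+\eta)^2\Sigma_{QQ}$$

in the semidefinite order, for all $|Q|\le d+2$.

Schur complements preserve this order and inversion reverses it. Each covariance, partial covariance or inverse matrix $Y$ above therefore satisfies $-\varepsilon\widehat Y\le Y-\widehat Y\le\varepsilon\widehat Y$. Hence $|Y_{AB}-\widehat Y_{AB}|\le\varepsilon(\widehat Y_{AA}\widehat Y_{BB})^{1/2}$. On $\mathcal E$ we obtain

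$$\underline c_{AB|S}\le|\Sigma_{AB|S}|,\qquad\overline c_{AB|W}\ge\Sigma_{AA}\Sigma_{BB}|K^W_{AB}|.\tag{6}$$

In particular, $\widehat H'$ lies in the true skeleton.

(a) Let $\mathcal K$ be the set of triangles of $\mathbb G$ that carry a false admissible mark, so that (S3) holds. Every triangle consists of a vertex and two of its parents, which gives (S2).

Suppose that $\mathcal E$ occurs and a given triangle is in $\mathcal K$. The base of its false mark is one of its three edges, say $A\to B$. By Proposition 1(ii), the admissibility condition applies to $S=S^*_{AB}$. By (6), the event of Lemma 12 then occurs for some subset $W$ of the true neighbors of $A$ or of $B$. There are at most $2^\Delta$ such subsets, and they are not random. The triangle is therefore in $\mathcal K$ with probability at most $b/2+3\cdot2^\Delta\gamma\ln(e/\gamma)=b$. This is (S1), and Theorem 11(a) applies.

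(b) Here $\varepsilon=O(\sqrt{\ln n/n})$, while $t\ge c\ln n/\sqrt n$ for some $c>0$ and all large $n$. Thus $\varepsilon/t\to0$. The p-values of d-connections decay exponentially in probability, $s$ decays at most polynomially, and $ms\to0$. With probability tending to one, $\mathcal E$ occurs, all tested d-connections have p-values at most $s$, and all tested d-separations have p-values above $ms$. For large $n$, both $\widehat E$ and $\widehat H'$ then equal the skeleton.

Take a true mark on an unshielded path $A-C-B$, and let $W=S^*_{AB}$. Then $K^W_{AB}=0$, so $\overline c_{AB|W}=O(\varepsilon)$. By faithfulness, the values $\underline c_{AB|S}$ in the admissibility condition stay bounded away from zero. The mark is therefore admissible for large $n$. The proof of Theorem 8 now shows that $\mathcal R_{2m}$ is the CPDAG. Since $\mu\le R$, this report has $\widehat F_2\le b(1+\widehat T)=q_2$ and is returned. ∎

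## 7. Lower Bounds

### 7.1 The Cost of Propagation

One might hope that a small $\beta$ alone keeps the FDR small, so that the term $\mu\widehat T/R$ in (3) could be dropped. The next theorem rules this out.

**Theorem 14.** *Let $k,r\ge1$ and $\beta\in(0,1]$. There are DAGs $\mathbb G_1,\dots,\mathbb G_k$ on $r(3k+1)$ vertices, of in-degree at most two, with the following properties.*

*(a) Given the oracle p-values of any $\mathbb G_i$, PC-λ returns its CPDAG whenever $q_2\ge3k\beta$.*

*(b) Suppose that a procedure sees only the p-values. Suppose also that, given the oracle p-values of any $\mathbb G_i$, it reports in expectation at least half of the arrows of that CPDAG. Then its FDR is at least $\min\{1,k\beta\}/8$ in some instance that satisfies Assumptions A and B.*

*Proof.* Consider the DAG with a path $A_0\to A_1\to\dots\to A_{2k}$ and further edges $A_{j-1}\to B_j\to A_j$ for $1\le j\le k$. Let $\mathbb G'$ consist of $r$ disjoint copies, with $4kr$ edges in total. Obtain $\mathbb G_0$ by reversing every edge of $\mathbb G'$. Neither graph has an unshielded collider, so the two are Markov equivalent.

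Obtain $\mathbb G_i$ from $\mathbb G'$ by deleting $A_{i-1}\to B_i$ in every copy. This creates the unshielded collider $A_{i-1}\to A_i\leftarrow B_i$, and R1 orients the rest of the path. The CPDAG of $\mathbb G_i$ thus has at least $kr$ arrows, all of which are reversed in $\mathbb G_0$.

(a) The full report has $R=(4k-1)r$, $\widehat T=(k-1)r$ and $\mu\le4k-1$. Hence $\widehat F_2\le3k\beta$, and Theorem 8 applies.

(b) Let the truth be $\mathbb G_0$, and put $\rho=\min\{\beta,1/k\}$. For each $i\ge1$, let the tests return the oracle p-values of $\mathbb G_i$ with probability $\rho$. Otherwise let them return those of $\mathbb G_0$. Assumption A holds because $\mathbb G_i\preceq\mathbb G_0$. Assumption B holds because each edge is missed with probability at most $\rho$.

A report with $x$ arrows of $\mathbb G_i$ has at least $x$ false claims and at most $4kr-x$ true ones, so its FDP is at least $x/(4kr)$. The FDR is therefore at least $k\rho\,(kr/2)/(4kr)=\min\{1,k\beta\}/8$. ∎

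The level $q_1$ can be arbitrarily small on oracle input. For $3k\beta<1$, the estimate $\widehat F_2$ is therefore optimal on these graphs up to a factor of 24, for every number $r$ of copies.

### 7.2 The Smallest Attainable Level

The final bound applies to every procedure, including those that use the raw data.

**Theorem 15.** *There is an absolute constant $c$ with the following property. Suppose that a procedure based on $n$ samples has FDR at most $q$ in all three-variable models that satisfy Assumption C with $L=1$. Generate data from $A\to C\leftarrow B$, with the vector $\theta$ of two weights and three variances uniform on $[1,2]^5$. Then*

$$\Pr(\text{the procedure reports }A\to C\text{ or }B\to C)\le cq\sqrt n+e^{-n/2}.$$

*Proof.* Call this event $\mathcal A$. Consider the complete DAG with order $C,A,B$. Give it standard normal weights and standard exponential variances, all independent. Assumption C holds with $L=1$. Both arrows in $\mathcal A$ are false in this model and there are at most three claims, so $\mathcal A$ has probability at most $3q$.

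We can also parametrize the positive definite matrices by the complete DAG with order $A,B,C$. Its parameters are $(\theta,h)$, where $h$ is the weight of $A\to B$. Both parametrizations are diffeomorphisms onto the positive definite cone. The prior above therefore has a continuous positive density in $(\theta,h)$, which is at least some $c_0>0$ on $[1,2]^5\times[-1,1]$.

The likelihood ratio of $(\theta,h)$ to $(\theta,0)$ is

$$\exp\Big\{\Big(h\sum_jx_{jA}x_{jB}-\tfrac12h^2\sum_jx_{jA}^2\Big)\Big/\sigma_B^2\Big\}.$$

If $|h|\le n^{-1/2}$ and $\sum_jx_{jA}^2\le8n$, then its average over $\pm h$ is at least $e^{-4}$. The second condition fails with probability at most $\Pr(\chi_n^2>4n)\le e^{-n/2}$. Integrating over $\theta\in[1,2]^5$ and $|h|\le n^{-1/2}$ gives

$$3q\ge2c_0e^{-4}n^{-1/2}\big(\Pr(\mathcal A)-e^{-n/2}\big),$$

where $\Pr$ refers to the collider model. ∎

Every $\theta\in[1,2]^5$ is faithful to the collider. By dominated convergence, a procedure that is consistent at faithful parameters can control the FDR at levels $q_n$ only if $\liminf q_n\sqrt n>0$. Theorem 13 attains $q_n=(\ln n)^2/\sqrt n$.

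## 8. Conclusion

A zero Type II error rate is not needed to control the FDR of causal directions. Once the parent sets are among the sets tested, only errors on triangles can invalidate the edge-specific p-values. Their effect is bounded through the number of observed triangles and the number of reported edges that rely on any one mark. In Gaussian models with random weights, the required error rate can be derived, and it limits the attainable FDR to about $n^{-1/2}$.

The results have limits. The investigator must supply $\beta$, or else $L$ and $\Delta$. The Gaussian guarantee averages over the weights, and its constants are conservative. We have not evaluated PC-λ experimentally. Closing the logarithmic gap between Theorems 13 and 15, and extending the method to latent variables, remain open.

## References

- Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics* 29.
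- Bortolato, E. and Roma, E. (2026). Copula e-values for conditional independence, with error control on the causal skeleton. arXiv:2612.10837.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Jahn, E., Chandrasekaran, V., Eberhardt, F. and Schulman, L. (2026). Causal discovery with false positive error control. arXiv:2611.25376.
- Kang, J., Mazumder, A., Lembo, G. C. and Taeb, A. (2026). Interpretable confidence regions for causal discovery. arXiv:2611.17771.
- Kočka, T., Bouckaert, R. R. and Studený, M. (2001). On characterizing inclusion of Bayesian networks. *UAI*.
- Li, J. and Wang, Z. J. (2009). Controlling the false discovery rate of the association/causality structure learned with the PC algorithm. *JMLR* 10.
- Lin, S., Uhler, C., Sturmfels, B. and Bühlmann, P. (2014). Hypersurfaces and their singularities in partial correlation testing. *Foundations of Computational Mathematics* 14.
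- Meek, C. (1995). Causal inference and causal explanation with background knowledge. *UAI*.
- Ramsey, J., Spirtes, P. and Zhang, J. (2006). Adjacency-faithfulness and conservative causal inference. *UAI*.
- Robins, J. M., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* 90.
- Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.
- Spirtes, P. and Zhang, J. (2014). A uniformly consistent estimator of causal effects under the k-triangle-faithfulness assumption. *Statistical Science* 29.
- Strobl, E. V., Spirtes, P. L. and Visweswaran, S. (2016). Estimating and controlling the false discovery rate of the PC algorithm using edge-specific p-values. arXiv:1607.03975.
- Taeb, A., Bühlmann, P. and Chandrasekaran, V. (2024). Model selection over partially ordered sets. *PNAS* 121.
- Tsamardinos, I. and Brown, L. E. (2008). Bounding the false discovery rate in local Bayesian network learning. *AAAI*.
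- Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41.
- Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
- Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Annals of Statistics* 49.
- Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *JRSS B* 84.
- Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.
- Zhang, J. and Spirtes, P. (2008). Detection of unfaithfulness and robust causal inference. *Minds and Machines* 18.
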